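# Reweighting bias and the number of steps to the oracle in folded concave penalized estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear approximation algorithm computes a folded concave penalized estimator through a sequence of weighted LASSO fits. We ask how many fits it needs to reach the oracle estimator when the design is well conditioned and the signals are as strong as one likes. The natural guess is three. We show that no bounded number suffices, because the weights are computed from the same noise to which they are applied. One scalar, the reweighting bias of the penalty, measures this effect, and we prove matching upper and lower bounds in terms of it. With $s$ signals among $p$ variables and the universal penalty level, the SCAD and the MCP need $(1+o(1))\log s/\log\log p+O(1)$ steps in the worst case. Penalties that level off more smoothly need fewer. An explicit one needs asymptotically half as many, and no folded concave penalty does better. We also show that the three-step SCAD or MCP estimator started from zero needs a signal strength linear in $s$.

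## 1. Introduction

Folded concave penalties such as the SCAD [Fan and Li (2001)] and the MCP [C.-H. Zhang (2010)] leave large coefficients unpenalized. They can therefore reproduce the oracle estimator, the least squares fit on the true support. The penalized problem is not convex, so what a user obtains depends on the algorithm. A standard choice is the local linear approximation (LLA) of Zou and Li (2008), which solves one weighted LASSO problem per step.

Fan, Xue and Zou (2014) proved that one LLA step returns the oracle estimator as soon as the current estimate is within about $\lambda$ of the truth in every coordinate, where $\lambda$ is the penalty level. Their Corollary 4 deduces that three steps from zero suffice. It assumes a restricted eigenvalue of at least $4s^{1/2}$, which is impossible for standardized columns. The alternative they suggest, a cone invertibility factor bounded below, does not follow from bounded eigenvalues. Related results are in T. Zhang (2010), Huang and Zhang (2012) and Wang, Kim and Li (2013). The work closest to ours is T. Zhang (2013), who showed that $O(\log s)$ steps suffice under sparse eigenvalue conditions; see also Fan, Liu, Sun and Zhang (2018). He remarked that smoother penalties may have an advantage that his analysis does not detect.

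It is tempting to blame weak signals for any steps beyond the third. If the signals are very strong, the first fit finds them all and the second leaves them unpenalized. The second fit is then driven by noise alone, so its errors should be of the size of the noise, and the third fit should be the oracle estimator. Is this argument right? If not, how many steps do strong signals need, and does the choice of penalty matter?

The argument is wrong. The LASSO can leave of order $s$ false positives near the point where the weight falls to zero. Among these, a variable whose noise points outward receives a smaller weight than one whose noise points inward. The next fit passes the first kind of noise and shrinks the second, so each variable acquires a small bias of predictable sign. A nearly orthogonal design can add up these biases into a smaller group of large false positives, and the process repeats.

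In this paper we determine the size of this effect in Gaussian linear regression. It is governed by a one-dimensional integral $B$, which we call the reweighting bias. In the worst case, each step multiplies the number of large false positives by a factor of order $(B/\lambda)^2$. For the SCAD and the MCP, $B$ is of order $\sigma/\sqrt n$. This is below the maximal noise level $\sigma\sqrt{\log p/n}$, and it improves the $O(\log s)$ bound to a sharp $\log s/\log\log p$ for strong signals. For smoother penalties $B$ is smaller still. Thus penalties that the strong oracle theory treats alike differ polynomially in the sparsity they can handle in a given number of steps.

We use the following notation. The Euclidean, $\ell_1$ and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$, and $\|\cdot\|$ is also the spectral norm of a matrix. Soft thresholding is $S(x,w)=\operatorname{sign}(x)(|x|-w)_+$. The $N(0,\tau^2)$ density is $\varphi_\tau$, and the standard normal upper tail is $\bar\Phi$. The letters $c$ and $C$ denote positive constants that may change between occurrences and do not depend on $n,p,s,\sigma$ or the penalty levels.

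## 2. Main results

Consider the model
$$y=X\beta^\star+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
with a fixed $n\times p$ design. Let $\mathcal A$ be the support of $\beta^\star$, and write
$$s=|\mathcal A|\ge1,\qquad \beta_{\min}=\min_{j\in\mathcal A}|\beta^\star_j|,\qquad \Sigma=X'X/n,\qquad \tau=\sigma/\sqrt n .$$
The oracle estimator $\hat\beta^{\rm oracle}$ is the least squares estimator supported on $\mathcal A$.

We describe the penalty by its derivative $W=P_\lambda'$. For fixed constants $\alpha\in(0,1]$ and $a\ge1$, we assume that

(i) $W$ is continuous and nonincreasing on $[0,\infty)$, with $W(0)=\lambda$;

(ii) $W(\alpha\lambda)\ge\alpha\lambda$;

(iii) $W(t)=0$ for $t\ge a\lambda$.

This is the class of Fan, Xue and Zou (2014), normalized at the origin and with their constants $a_1,a_2$ replaced by a common lower bound. We set $W(t)=\lambda$ for $t<0$.

For weights $w_j\ge0$, the weighted LASSO problem is
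$$\min_\beta\ \frac1{2n}\|y-X\beta\|^2+\sum_jw_j|\beta_j|.\tag{1}$$

**Algorithm 1 (LLA).** Fix $0<\lambda_1\le\lambda$.

1. Let $\hat\beta^{(1)}$ solve (1) with all weights equal to $\lambda_1$.
2. For $m\ge1$, let $\hat\beta^{(m+1)}$ solve (1) with $w_j=W(|\hat\beta^{(m)}_j|)$.

The initial LASSO counts as the first step. The choice $\lambda_1=\lambda$ gives the LLA algorithm started from zero.

Consider an inactive variable with noise $\xi\sim N(0,\tau^2)$ whose current estimate is $t+\xi$. If the displacement $t$ disappears at the next step, its new estimate is $S(\xi,W(t+\xi))$. This motivates the definition
$$f_\tau(t)=E\,S\big(\xi,W(t+\xi)\big),\qquad B(\tau)=\sup_{t\ge\alpha\lambda}f_\tau(t).\tag{2}$$
We call $B(\tau)$ the *reweighting bias*. It would be zero if the weight did not depend on $\xi$.

The upper bound uses the sparse Riesz condition of Zhang and Huang (2008) and a Lipschitz condition on the weights.

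**(C1)** $\kappa^{-1}\|v\|^2\le v'\Sigma v\le\kappa\|v\|^2$ whenever $v$ has at most $d$ nonzero entries.

**(C2)** $W$ is $L$-Lipschitz, and $\sum_{i=0}^{k-1}(\kappa L)^i\le\Lambda$, where $k$ is the number of steps.

The inequality in (C2) is no restriction when $k$ is fixed. It holds for all $k$ with $\Lambda=1/(1-\kappa L)$ when $\kappa L<1$.

**Theorem 1.** *Assume (C1) and (C2). There is a constant $C_0$, depending only on $\alpha,a,\kappa,L,\Lambda$, with the following property. Suppose that $d\ge C_0s$, $2\le k\le p$, $\lambda_1\ge C_0\tau\sqrt{\log p}$, $\beta_{\min}\ge2(a+1)\lambda$ and*
$$\frac{\sqrt s\,\lambda_1}{\lambda}\left(\frac{B(C_0\tau)}{\lambda}+\frac{\lambda}{\beta_{\min}}\right)^{k-2}\le C_0^{-(k-1)}.\tag{3}$$
*Then, with probability at least $1-\exp\{-\lambda_1^2/(C_0\tau^2)\}$, we have $\hat\beta^{(m)}=\hat\beta^{\rm oracle}$ for every $m\ge k$.*

The term $\lambda/\beta_{\min}$ in (3) vanishes as the signals grow. The next theorem shows that the other term is necessary, for every penalty and on designs arbitrarily close to orthogonal.

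**Theorem 2.** *For each $\kappa>1$ there is a constant $C_1$, depending only on $\alpha,a,\kappa$, with the following property. Let $W$ satisfy (i)–(iii), let $k\ge2$ and $n\ge2s$, and suppose that*
$$\frac{\sqrt s\,\lambda_1}{\lambda}\left(\frac{B(\tau)}{\lambda}\right)^{k-2}\ge C_1^{\,k-1}.\tag{4}$$
*Then there are a design with at most $2s$ columns and a set $\mathcal A$ of $s$ columns such that:*

*(a) all eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$;*

*(b) for every $\beta^\star$ supported on $\mathcal A$ with $\beta_j^\star\ge(a+3)\lambda$ on $\mathcal A$, with probability at least $1-8s\exp\{-\alpha^2\lambda^2/(128\tau^2)\}$, each of $\hat\beta^{(1)},\dots,\hat\beta^{(k)}$ has a nonzero entry outside $\mathcal A$.*

**Remark 1.** For $k=2$, condition (3) is the requirement $\lambda\ge C\sqrt s\,\lambda_1$ in Corollary 3 of Fan, Xue and Zou (2014). The shape of the penalty enters from $k=3$ on.

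**Remark 2.** Like T. Zhang (2013), we prove the upper bound by counting badly weighted variables. The difference lies in the reference point. We compare each step with the same step run with deterministic weights, whose error is an odd function of the noise and hence has no bias. The Lipschitz dependence of penalized least squares on the noise has been combined with Gaussian concentration before, for example by Bellec and Tsybakov (2017).

## 3. Theoretical examples

In this section the algorithm starts from zero, so $\lambda_1=\lambda$. We fix $\kappa>1$ and assume that $p\ge2s$, $n\ge Cs\log p$ and $\lambda\ge C\tau\sqrt{\log p}$, with $C$ large. Let $\mathcal X$ be the class of $n\times p$ designs satisfying (C1) with $d=\lceil C_0s\rceil$. "With high probability" means with probability at least $1-\exp(-c\lambda^2/\tau^2)$.

The design of Theorem 2 can be completed to a member of $\mathcal X$. Choose the remaining columns orthogonal to the given ones and satisfying (C1). A Gaussian matrix provides such columns when $n\ge Cs\log p$ [Baraniuk et al. (2008)]. Problem (1) then separates into two blocks, so conclusion (b) is unaffected.

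### 3.1. The reweighting bias of specific penalties

We say that the penalty has *order* $r\in[1,\infty)$ if $W(t)=\lambda\psi(t/\lambda)$ for a fixed function $\psi$ such that $\psi^{1/r}$ is Lipschitz and $\psi(u)\ge c(a-u)^r$ on $[0,a]$. The SCAD and the MCP have order 1. The function $\psi(u)=(1-u/a)_+^r$ has order $r$.

We assign order $r=\infty$ to one further penalty. For $a\ge2$, let $W$ on $[0,a\lambda]$ be the inverse of the decreasing function
$$t(w)=(\lambda-w)\Big(a-1+\frac{\tau}{w+\tau}\Big),\qquad 0\le w\le\lambda.\tag{5}$$
It satisfies (i)–(iii) with $\alpha=1/2$, and it is Lipschitz with $L=1/(a-1)$. In all cases put
$$\theta=2-1/r\in[1,2].$$

**Proposition 1.** *Let $\tau\le\alpha\lambda$.*

*(a) Every penalty satisfying (i)–(iii) has $B(\tau)/\lambda\ge c(\tau/\lambda)^2$.*

*(b) A penalty of order $r\in[1,\infty]$ has $B(\tau)/\lambda\ge c(\tau/\lambda)^\theta$ and $B(C_0\tau)/\lambda\le C(\tau/\lambda)^\theta$.*

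Thus (5) has the smallest possible reweighting bias, up to a constant. Since $B(\tau)\le\tau$ always (Lemma 1 below), the SCAD and the MCP have the largest.

### 3.2. A fixed number of steps

Substituting Proposition 1 into (3) and (4) gives the following corollary.

**Corollary 1.** *Fix $k\ge3$ and a penalty of order $r\in[1,\infty]$.*

*(a) If $\lambda\ge C\tau s^{1/(2\theta(k-2))}$ and $\beta_{\min}\ge C\lambda s^{1/(2(k-2))}$, then for every $X\in\mathcal X$ we have $\hat\beta^{(k)}=\hat\beta^{\rm oracle}$ with high probability.*

*(b) If $\lambda\le c\tau s^{1/(2\theta(k-2))}$, then for some $X\in\mathcal X$ and arbitrarily strong signals, $\hat\beta^{(k)}$ has a false positive with high probability.*

For three steps, the critical value of $\lambda/\tau$ is of order $s^{1/2}$ for the SCAD and the MCP, $s^{1/3}$ for order 2, and $s^{1/4}$ for the penalty (5).

### 3.3. The universal penalty level

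Let $\lambda=A\tau\sqrt{\log p}$ for a large constant $A$. Define $k^\star$ as the least $k$ such that $\Pr(\hat\beta^{(k)}=\hat\beta^{\rm oracle})\ge1/2$ for all $X\in\mathcal X$ and all $\beta^\star$ with $s$ nonzero entries and $\beta_{\min}\ge\lambda\log p$.

**Corollary 2.** *As $p\to\infty$, uniformly in $s$, a penalty of order $r\in[1,\infty]$ with $\kappa L<1$ has*
$$k^\star=(1+o(1))\frac{\log s}{\theta\log\log p}+O(1).$$
*Every penalty satisfying (i)–(iii) has $k^\star\ge(\frac12-o(1))\log s/\log\log p-O(1)$. Both statements remain true if $\lambda\log p$ is replaced by any larger lower bound on $\beta_{\min}$.*

For the SCAD with $a=3.7$, the condition $\kappa L<1$ reads $\kappa<2.7$.

### 3.4. The three-step estimator

We can now give the sharp form, over $\mathcal X$, of the three-step result of Fan, Xue and Zou (2014).

**Corollary 3.** *Use the SCAD or the MCP, and let $b^\star=\tau(s+\sqrt{s\log p})$.*

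*(a) If $\lambda$ is a large constant multiple of $\tau(\sqrt s+\sqrt{\log p})$ and $\beta_{\min}\ge Cb^\star$, then for every $X\in\mathcal X$ we have $\hat\beta^{(3)}=\hat\beta^{\rm oracle}$ with high probability.*

*(b) If $s\ge C$, then for every $\lambda\ge C\tau\sqrt{\log p}$ there are $X\in\mathcal X$ and $\beta^\star$ with $\beta_{\min}\ge cb^\star$ such that $\hat\beta^{(3)}\ne\hat\beta^{\rm oracle}$ with high probability.*

For signals of size $\sigma$, three steps from zero therefore need $n$ of order $s^2+s\log p$. Two steps with separate levels $\lambda_1<\lambda$ need only $s\log p$, by Theorem 1. This agrees with the simulations of Fan, Xue and Zou (2014), in which zero was an inferior initial value.

**Remark 3.** The lower bounds are worst-case statements, and the design in Theorem 2 depends on the tuning. For three steps from zero with the SCAD or the MCP, however, a single design produces a false positive simultaneously for all $\lambda$ between $C\tau\sqrt{\log p}$ and $c\tau\sqrt s$. This is verified at the end of Section 4.3.

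The last result confirms that reuse of the noise is the cause. It is a version of the screen-and-clean idea of Wasserman and Roeder (2009), with the Gaussian splitting studied by Rasines and Young (2023).

**Proposition 2.** *Let $\omega\sim N(0,\sigma^2I_n)$ be independent of $y$. Run steps 1, 2 and 3 with the responses $y+\omega$, $y-\omega$ and $y$, respectively. If $X\in\mathcal X$ and $\beta_{\min}\ge C\sqrt s\,\lambda$, then for any penalty satisfying (i)–(iii), the third step returns $\hat\beta^{\rm oracle}$ with high probability.*

Here $\lambda$ may stay at the universal level, however large $s$ is.

## 4. Technical proofs

### 4.1. Preliminary lemmas

**Lemma 1.** *Let $\tau>0$.*

*(a) The function $f_\tau$ is 2-Lipschitz, $0<B(\tau)\le\tau$, and the supremum in (2) is attained in $[\alpha\lambda,a\lambda]$.*

*(b) If $t_1,t_2\ge\alpha\lambda$ and $Y\ge\max\{|t_1-t_2|,W(t_1),W(t_2)\}$, then*
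$$|W(t_1)-W(t_2)|\le B(\tau)/\bar\Phi(Y/\tau).$$

*Proof.* Pairing $\xi=x$ with $\xi=-x$ gives
$$f_\tau(t)=\int_0^\infty\big[\min\{W(t-x),x\}-\min\{W(t+x),x\}\big]\varphi_\tau(x)\,dx.\tag{6}$$
The bracket lies in $[0,x]$, so $0\le f_\tau\le\tau$. For $t\ge a\lambda$ the bracket is nonincreasing in $t$.

We may also write $f_\tau(t)=\int S(u-t,W(u))\varphi_\tau(u-t)\,du$. The derivative of this integrand in $t$ is at most $\{1+(u-t)^2/\tau^2\}\varphi_\tau(u-t)$ in absolute value. Hence $f_\tau$ is 2-Lipschitz, and the supremum is attained where claimed.

For (b), let $t_1\le t_2$ and take $t=t_1$ in (6). For $x\ge Y$ the bracket is at least $W(t_1)-W(t_2)$, which proves (b). Taking $t_1=\alpha\lambda$ and $t_2=a\lambda$ shows that $B(\tau)>0$. ∎

A vector $\beta$ solves (1) if and only if its score $z=X'(y-X\beta)/n$ satisfies
$$z_j\in w_j\,\partial|\beta_j|\quad\text{for all }j.\tag{7}$$
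Write $g=X'\varepsilon/n$ and $\|v\|_\Sigma^2=v'\Sigma v$. The error $h=\beta-\beta^\star$ satisfies $\Sigma h=g-z$. The next lemma is a variant of the sparsity bound of Zhang and Huang (2008).

**Lemma 2.** *Let $E\supseteq\mathcal A$ and $\ell>0$. Suppose that $0\le w_j\le\ell$ for all $j$, that $w_j\ge\alpha\ell$ outside $E$, and that $\|g\|_{\max}\le\alpha\ell/2$. Put $M=\lceil37\kappa^2|E|/\alpha^2\rceil$ and assume (C1) with $d\ge|E|+M$. Then every solution of (1) has fewer than $M$ nonzero entries outside $E$.*

*Proof.* Outside $\mathcal A$ we have $z_jh_j=w_j|h_j|$. Therefore
$$\|h\|_\Sigma^2=(g-z)'h\le\tfrac32\ell\sqrt{|E|}\,\|h_E\|-\tfrac12\alpha\ell\|h_{E^c}\|_1.\tag{8}$$
In particular $\|h_{E^c}\|_1\le(3/\alpha)\sqrt{|E|}\,\|h_E\|$.

Split $E^c$ into blocks of size $M$ in decreasing order of $|h_j|$. The Euclidean norms of the blocks after the first sum to at most $\|h_{E^c}\|_1/\sqrt M$. By (C1),
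$$\|h\|_\Sigma\ge\kappa^{-1/2}\|h_E\|-\kappa^{1/2}\|h_{E^c}\|_1/\sqrt M\ge\tfrac12\kappa^{-1/2}\|h_E\|.$$
With (8), this gives $\|h\|_\Sigma\le3\ell\sqrt{\kappa|E|}$.

If $T\subseteq E^c$ were a set of $M$ nonzero entries, we would have
$$\tfrac12\alpha\ell\sqrt M\le\|(g-z)_T\|=\|(\Sigma h)_T\|\le\kappa^{1/2}\|h\|_\Sigma\le3\kappa\ell\sqrt{|E|}.$$
This contradicts the choice of $M$. ∎

**Lemma 3.** *Assume (C1). Let $\beta$ solve (1), and let $v=\beta-\tilde\beta$ have at most $d$ nonzero entries.*

*(a) Let $\rho_j$ be the distance from the $j$th entry of $X'(y-X\tilde\beta)/n$ to $w_j\partial|\tilde\beta_j|$. Then $\|v\|\le\kappa\|\rho\|$.*

*(b) If $\tilde\beta$ solves (1) for the response $\tilde y$ and weights $\tilde w$, then*
$$\kappa^{-1/2}\|v\|\le\|v\|_\Sigma\le\|y-\tilde y\|/\sqrt n+\kappa^{1/2}\|w-\tilde w\|.$$

*Proof.* If $z^\circ_j\in w_j\partial|\tilde\beta_j|$ for all $j$, then $(z^\circ-z)'v\le0$ by monotonicity of the subdifferential.

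In (a), put $\tilde z=X'(y-X\tilde\beta)/n$ and take $z^\circ$ nearest to $\tilde z$. Then $\|v\|_\Sigma^2=(\tilde z-z)'v\le\|\rho\|\|v\|$.

In (b), put $\tilde z=X'(\tilde y-X\tilde\beta)/n$. We can choose $z^\circ$ with $|\tilde z_j-z_j^\circ|\le|w_j-\tilde w_j|$. Since $\Sigma v=X'(y-\tilde y)/n+\tilde z-z$,
$$\|v\|_\Sigma^2\le\|y-\tilde y\|\,\|v\|_\Sigma/\sqrt n+\|w-\tilde w\|\,\|v\|.$$
Both claims now follow from (C1). ∎

We use Gaussian concentration in the following form [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. If $F$ is $K$-Lipschitz on $\mathbb R^n$, then
$$\Pr\big(|F(\varepsilon)-EF(\varepsilon)|>x\big)\le2\exp\{-x^2/(2K^2\sigma^2)\}.$$
A real $K$-Lipschitz function on a subset of $\mathbb R^n$ has a $K$-Lipschitz extension $F$ to $\mathbb R^n$. If the subset is symmetric and the function is odd, then $\{F(x)-F(-x)\}/2$ is an odd such extension, and it has mean zero.

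### 4.2. Proof of Theorem 1

Theorems 1–3 of Fan, Xue and Zou (2014) give the following statement. Suppose that (C1) holds with $d\ge s$ and that $\beta_{\min}>(a+1)\lambda$. Outside an event of probability at most
$$2p\,e^{-\alpha^2\lambda^2/(2\kappa\tau^2)}+2s\,e^{-\lambda^2/(2\kappa\tau^2)},\tag{9}$$
the LLA iteration started from any vector within $\alpha\lambda$ of $\beta^\star$ in maximum norm returns $\hat\beta^{\rm oracle}$ at every subsequent step.

With $h^{(m)}=\hat\beta^{(m)}-\beta^\star$, it therefore suffices to show that $\|h^{(k-1)}\|_{\max}\le\alpha\lambda$ with the required probability. The constants $c,C$ in this proof do not depend on $C_0$.

*Step 1: sparsity.* Define the symmetric set
$$\mathcal G=\{\varepsilon:\|g\|_{\max}\le\alpha\lambda_1/(6\kappa)\}.$$
Then $\Pr(\mathcal G^c)\le2p\exp(-c\lambda_1^2/\tau^2)$. Call $w\in[0,\lambda]^p$ *admissible* if the set $E_0=\{j\notin\mathcal A:w_j<\alpha\lambda\}$ has at most $36\kappa^2s/\alpha^2$ elements.

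Apply Lemma 2 with $(E,\ell)=(\mathcal A\cup E_0,\lambda)$ for admissible weights, and with $(E,\ell)=(\mathcal A,\lambda_1)$ for the first step. If $C_0$ is large, then on $\mathcal G$ the error of every such solution has at most $d/2$ nonzero entries. So Lemma 3 applies to any two of them, and in particular each solution is unique.

For admissible weights, the terms of $(g-z)'h$ outside $\mathcal A\cup E_0$ are nonpositive, and those on $E_0$ are at most $|g_jh_j|$. Hence
$$\|h\|\le\kappa\big(2\lambda\sqrt s+\|g\|_{\max}\sqrt{|E_0|}\big)\le3\kappa\lambda\sqrt s.\tag{10}$$
In the same way, $\|h^{(1)}\|\le2\kappa\lambda_1\sqrt s$. An error satisfying (10) has at most $9\kappa^2s/\alpha^2$ entries exceeding $\alpha\lambda$ in absolute value, so the next weights are admissible. By induction, (10) holds for all iterates on $\mathcal G$.

*Step 2: deterministic centers.* By Lemma 3(b), (C2) and induction, the map $\varepsilon\mapsto h^{(m)}$ is $\Lambda\sqrt{\kappa/n}$-Lipschitz on $\mathcal G$ for $m\le k$. Extend each coordinate to $\mathbb R^n$, and write the extension as $\mu_j^{(m)}+\Delta_j^{(m)}$, where $\mu^{(m)}_j$ is its mean. With $\tau_1=2\Lambda\sqrt\kappa\,\tau$,
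$$\Pr(|\Delta_j^{(m)}|>x)\le2\exp\{-x^2/(2\tau_1^2)\}.\tag{11}$$
Put $\nu=\alpha\lambda/\{4(2+L)\}$, so that $\nu\le\alpha\lambda/8$. For large $C_0$, some point of $\mathcal G$ has $\|\Delta^{(m)}\|_{\max}\le\nu$. At that point, $|\mu^{(m)}_j|>\alpha\lambda$ implies $|h_j^{(m)}|>\alpha\lambda/2$. By (10), the deterministic weights
$$\bar w_j^{(m)}=W(|\mu_j^{(m)}|)\quad(j\notin\mathcal A),\qquad\bar w_j^{(m)}=0\quad(j\in\mathcal A)$$
are therefore admissible.

On $\mathcal G$, let $\bar h^{(m)}$ and $\bar z^{(m)}$ be the error and the score of the solution of (1) with these weights. The weights vanish on $\mathcal A$, so $\bar h^{(m)}$ is the unique minimizer of
$$\|\varepsilon-Xh\|^2/(2n)+\sum_j\bar w_j^{(m)}|h_j|.$$
Thus $\bar h^{(m)}$ and $\bar z^{(m)}$ are odd functions of $\varepsilon$. By Lemma 3(b), their coordinates are $2\sqrt{\kappa/n}$-Lipschitz. Their odd extensions, for which we use the same symbols, also satisfy the tail bound (11).

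Let $\mathcal E$ be the event that $\varepsilon\in\mathcal G$ and that $|\Delta_j^{(m)}|$, $|\bar h_j^{(m)}|$ and $|\bar z_j^{(m)}|$ are at most $\nu$ for all $j$ and all $m<k$. For large $C_0$,
$$\Pr(\mathcal E^c)\le Cp^2\exp(-c\lambda_1^2/\tau^2)\le1/2.\tag{12}$$

*Step 3: comparison with the deterministic weights.* Fix $m\le k-2$ and drop the superscript $(m)$ from $\mu,\Delta,\bar w,\bar h,\bar z$. Define the deterministic sets
$$F_m=\{j\notin\mathcal A:|\mu_j|>\alpha\lambda\},\qquad D_m=\{j\in\mathcal A:|\mu_j|>\beta_{\min}/2\}.$$
On $\mathcal E$, apply Lemma 3(a) with $\beta=\hat\beta^{(m+1)}$, $w_j=W(|\hat\beta_j^{(m)}|)$ and $\tilde\beta=\beta^\star+\bar h$. We bound each $\rho_j$.

Let $j\in\mathcal A$. Then $\bar z_j=0$, so $\rho_j\le w_j\le\lambda$. If $j\notin D_m$, then $|\hat\beta_j^{(m)}|\ge\beta_{\min}/2-\nu\ge a\lambda$, so $\rho_j=0$.

Let $j\notin\mathcal A$. Then $\bar z_j\in\bar w_j\partial|\bar h_j|$, so
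$$\rho_j\le|w_j-\bar w_j|\le L|\Delta_j|.$$
If $|\bar z_j|<\min(w_j,\bar w_j)$, then $\bar h_j=0$ and $\rho_j=0$. Otherwise
$$\max(w_j,\bar w_j)\le Y_j:=|\bar z_j|+(1+L)|\Delta_j|<\alpha\lambda.$$
In that case (ii) shows that $|\mu_j|$ and $|\hat\beta_j^{(m)}|$ both exceed $\alpha\lambda$, and in particular $j\in F_m$. These two numbers differ by at most $Y_j$. Lemma 1(b), at the noise level $C_0\tau$, gives
$$\rho_j\le B(C_0\tau)\big/\bar\Phi\big(Y_j/(C_0\tau)\big).$$

We have $\bar\Phi(x)\ge ce^{-x^2}$ for $x\ge0$, and $\Pr\{Y_j>(2+L)x\}\le4\exp\{-x^2/(2\tau_1^2)\}$. Take $C_0$ so large that $C_0\tau\ge4(2+L)\tau_1$. Then $\exp\{2Y_j^2/(C_0\tau)^2\}$ exceeds $u\ge1$ with probability at most $4u^{-4}$. Hence $E\,\bar\Phi(Y_j/(C_0\tau))^{-2}$ is bounded by an absolute constant, and
$$E\big[\mathbf 1_{\mathcal E}\|h^{(m+1)}-\bar h\|^2\big]\le C\big\{B(C_0\tau)^2|F_m|+\lambda^2|D_m|\big\}.\tag{13}$$

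*Step 4: the recursion.* Define the deterministic numbers
$$R_m=\Big\{\sum_j\big(|\mu_j^{(m)}|-2\nu\big)_+^2\Big\}^{1/2}.$$
Then $|F_m|\le CR_m^2/\lambda^2$ and $|D_m|\le CR_m^2/\beta_{\min}^2$. On $\mathcal E$ we have $R_1\le\|h^{(1)}\|$ and $R_{m+1}\le\|h^{(m+1)}-\bar h^{(m)}\|$. By (12) and (13),
$$R_1\le2\kappa\lambda_1\sqrt s,\qquad R_{m+1}\le C\left(\frac{B(C_0\tau)}\lambda+\frac\lambda{\beta_{\min}}\right)R_m .$$
For large $C_0$, condition (3) gives $R_{k-1}\le\alpha\lambda/2$. On $\mathcal E$ it follows that
$$\|h^{(k-1)}\|_{\max}\le R_{k-1}+3\nu\le\alpha\lambda.$$
Finally, since $\lambda_1\ge C_0\tau\sqrt{\log p}$, the sum of (9) and $\Pr(\mathcal E^c)$ is at most $\exp\{-\lambda_1^2/(C_0\tau^2)\}$ for large $C_0$. ∎

### 4.3. Proof of Theorem 2

We may assume that $\tau\le\lambda$, since otherwise the probability bound is negative. Write $B=B(\tau)$, and choose $t^\star\in[\alpha\lambda,a\lambda]$ with $f_\tau(t^\star)=B$. Fix $\eta\in(0,1/4]$ such that $(1\pm3\eta)^2\in[\kappa^{-1},\kappa]$. Put
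$$t^\circ=(a+1)\lambda,\qquad K=t^\circ/B\ge1,\qquad Q=\lceil2K/\eta\rceil,\qquad\nu=\alpha\lambda/4.$$

*Step 1: the design.* The inactive variables form groups $G_1,\dots,G_{k-1}$ of sizes $n_m=Q^{2(k-1-m)}$. Their union $\mathcal N$ has $q\le2Q^{2(k-2)}$ elements, and the last group is a single variable $o$. For $0\le m<m'\le k-1$, let
$$t_{m,m'}=\begin{cases}t^\star,&m'=m+1\le k-2,\\ t^\circ,&\text{otherwise.}\end{cases}$$
This will be the approximate value of the estimates on $G_{m'}$ after step $m+1$.

Define a $q\times q$ matrix $H$ by
$$H_{lj}=\frac{t_{m,m'}}{Bn_m}\qquad(j\in G_m,\ l\in G_{m'},\ 1\le m<m'),$$
with all other entries zero. Its $(m',m)$ block has norm at most $KQ^{-(m'-m)}$. Summing over block diagonals gives $\|H\|\le2K/Q\le\eta$. Every column sum of $H$ is at most $K\sum_{i\ge1}Q^{-2i}\le\eta$.

Let $U=(I+H)^{-1}$, which is block lower triangular with identity diagonal blocks. Let $v\in\mathbb R^q$ equal $t_{0,m}$ on $G_m$, and put $\gamma=\mathbf 1+U'Uv/\lambda_1$. Listing $\mathcal N$ before $\mathcal A$, define
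$$\frac X{\sqrt n}=\begin{pmatrix}U&0\\ s^{-1}\mathbf 1\gamma'&I_s\end{pmatrix},$$
padded with zero rows. With $C_1=5(a+1)/\eta$, condition (4) and $Q\le3K/\eta$ imply
$$\|\gamma\|\le3t^\circ\sqrt q/\lambda_1\le\eta\sqrt s.\tag{14}$$
Hence $q\le s$, and the displayed square matrix is within $3\eta$ of the identity in spectral norm. This proves (a).

*Step 2: the noise.* Let $\xi$ consist of the first $q+s$ coordinates of $\varepsilon/\sqrt n$. They are independent $N(0,\tau^2)$ variables. Write $\bar\xi_m$ for their average over $G_m$. Set $b_0=B$, and for $1\le m\le k-2$ define recursively
$$T_m=t^\star b_{m-1}/B,\qquad V_j=S\big(\xi_j,W(T_m+\xi_j)\big)\quad(j\in G_m),\qquad b_m=\frac1{n_m}\sum_{j\in G_m}V_j.$$
Set also $V_o=\xi_o$.

The variable $T_m$ depends only on the noise in earlier groups. Given that noise, the $V_j$ with $j\in G_m$ are independent with mean $f_\tau(T_m)$, and $|V_j|\le|\xi_j|$. By symmetrization, their centered moment generating function at $u$ is at most $E\cosh(2u\xi_j)=e^{2u^2\tau^2}$. A union bound shows that, with the probability stated in (b),
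$$\|\xi\|_{\max}\le\nu,\qquad|\bar\xi_m|\le\frac\nu{\sqrt{n_m}},\qquad|b_m-f_\tau(T_m)|\le\frac{\nu}{\sqrt{n_m}}\quad(1\le m\le k-2).\tag{15}$$

We work on this event. Since $f_\tau$ is 2-Lipschitz,
$$|b_m-B|\le2K|b_{m-1}-B|+\nu/\sqrt{n_m}.$$
As $\sqrt{n_{m-1}}=Q\sqrt{n_m}$ and $4K/Q\le1$, induction gives $|b_m-B|\le2\nu/\sqrt{n_m}$. Consequently
$$K|b_m-B|\le\eta\nu\quad(m\le k-2),\qquad K\sum_{m=1}^{k-2}|\bar\xi_m|\le\eta\nu.\tag{16}$$

*Step 3: the iterates.* We claim that for $0\le m\le k-1$ and $l\in G_{m'}$,
$$\hat\beta_l^{(m+1)}=\begin{cases}0,&m'<m,\\ V_l,&m'=m,\\ \xi_l+t_{m,m'}\,b_m/B+\sum_{m<i<m'}t_{i,m'}\,\bar\xi_i/B,&m'>m,\end{cases}\tag{17}$$
and that for $j\in\mathcal A$,
$$\hat\beta_j^{(m+1)}=\beta_j^\star+\xi_j-s^{-1}\gamma'\hat\beta_{\mathcal N}^{(m+1)}-\lambda_1\mathbf 1_{\{m=0\}}.\tag{18}$$

We first record the sizes of these expressions. By (15) and (16), the third line of (17) is within $2\nu$ of $t_{m,m'}$. It is thus positive, and it exceeds $a\lambda$ when $t_{m,m'}=t^\circ$. All entries in (17) are at most $2t^\circ$ in absolute value, so (14) bounds the term containing $\gamma$ in (18) by $\lambda$. Hence the right side of (18) exceeds $a\lambda$.

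The design has full column rank, so it suffices to verify (7). Let $e$ denote the first $q+s$ coordinates of the residual $(y-X\beta)/\sqrt n$ at the claimed solution. The score is
$$z_{\mathcal A}=e_{\mathcal A},\qquad z_{\mathcal N}=U'e_{\mathcal N}+s^{-1}\gamma\,\mathbf 1'e_{\mathcal A}.$$

For $m=0$, formula (17) reads $\beta_{\mathcal N}=(I+H)\xi_{\mathcal N}+v$. Thus $e_{\mathcal N}=-Uv$ and $e_{\mathcal A}=\lambda_1\mathbf 1$. By the definition of $\gamma$, every entry of $z$ equals $\lambda_1$. All coefficients are positive, so (7) holds.

Now let $1\le m\le k-1$, and assume the claim for $\hat\beta^{(m)}$. The next weights are:

- at least $\alpha\lambda$ on the groups before $G_m$, where the estimates are at most $\nu$ in absolute value;
- equal to $W(T_m+\xi_j)$ on $G_m$ if $m\le k-2$, and zero there if $m=k-1$;
- zero on the later groups and on $\mathcal A$.

Formula (17) reads $\beta_{\mathcal N}=(I+H)u$, where $u$ is zero before $G_m$, equals $V$ on $G_m$, and equals $\xi$ afterward. Hence $e_{\mathcal A}=0$, $e_{\mathcal N}=\xi_{\mathcal N}-u$ and $z_{\mathcal N}=U'e_{\mathcal N}$.

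The matrix $U'$ is block upper triangular with identity diagonal blocks. So $z$ vanishes on the later groups, and $z_j=\xi_j-V_j$ on $G_m$. Since $V_j=S(\xi_j,w_j)$ on $G_m$, condition (7) holds on all these groups and on $\mathcal A$. For the earlier groups, use $z_{\mathcal N}=e_{\mathcal N}-H'z_{\mathcal N}$ and the bound on the column sums of $H$ to get
$$\|z_{\mathcal N}\|_{\max}\le\nu/(1-\eta)<\alpha\lambda.$$
So (7) holds there as well, and the claim follows by induction.

By (17), the estimate at $o$ exceeds $a\lambda$ after each of the steps $1,\dots,k-1$. After step $k$ it equals $\xi_o$, which is nonzero almost surely. This proves (b). ∎

*Verification of Remark 3.* Let $k=3$ and $\lambda_1=\lambda\in[\lambda_-,\lambda_+]$, where $\lambda_-=C\tau\sqrt{\log p}$ and $\lambda_+=c\tau\sqrt s$. Put $a'=a-1$ for the SCAD and $a'=a$ for the MCP, so that $a'>1$. In the construction take $t^\star=a\lambda$ and $\nu=\alpha\lambda_-/4$.

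When $|\xi_j|\le\nu$, we have $V_j=\xi_j+(-\xi_j)_+/a'$ on $G_1$ for every $\lambda$ in the range. Take this as the definition of $V_j$. Its mean is $B_0=\tau/(a'\sqrt{2\pi})$. Use $B_0$ in place of $B$ and $f_\tau(T_1)$, put $K=(a+1)\lambda_+/B_0$, and let all entries of the single nonzero block of $H$ equal $K/n_1$.

Then $H$, $\gamma$ and the event (15) do not depend on $\lambda$, and (14) holds for small $c$. The only change in Step 3 is that $\hat\beta_o^{(2)}=\xi_o+Kb_1$ is now within $2\nu$ of $(a+1)\lambda_+$. It still exceeds $a\lambda$. Its contribution to (18) is at most $2\eta(a+1)\lambda_+/\sqrt s\le\tau$, so the signals remain unpenalized. ∎

### 4.4. Proof of Proposition 1

Let $t_0$ be the largest point with $W(t_0)=\tau$, and put $D=a\lambda-t_0$. By (ii), $t_0\ge\alpha\lambda$. Divide $[t_0,a\lambda]$ into $\lceil D/\tau\rceil$ equal intervals. On one of them $W$ falls by at least $\tau/\lceil D/\tau\rceil$. Lemma 1(b) with $Y=\tau$ gives
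$$B(\tau)\ge\bar\Phi(1)\,\tau^2/(D+\tau).$$
Since $D\le a\lambda$, this proves (a) and the lower bound for $r=\infty$. For finite $r$ we have $\tau=W(t_0)\ge c\lambda(D/\lambda)^r$. Thus $D+\tau\le C\lambda(\tau/\lambda)^{1/r}$, which gives the lower bound in (b).

For the upper bound, fix $x>0$. When $r$ is finite, $W^{1/r}$ is $C\lambda^{1/r-1}$-Lipschitz, so $\min\{W(\cdot),x\}$ is $C(x/\lambda)^{1-1/r}$-Lipschitz. The bracket in (6) is then at most $C\lambda(x/\lambda)^\theta$.

For the penalty (5),
$$|t'(w)|=a-1+\frac{\tau(\lambda+\tau)}{(w+\tau)^2}.$$
Hence $\min\{W(\cdot),x\}$ is $(x+\tau)^2/(\lambda\tau)$-Lipschitz, and the bracket in (6) is at most $2x(x+\tau)^2/(\lambda\tau)$. In both cases, integration against $\varphi_{C_0\tau}$ finishes the proof. ∎

### 4.5. Proofs of Corollaries 2 and 3

In Corollary 2, Proposition 1 gives
$$\frac{B(\tau)}\lambda\ge c(\log p)^{-\theta/2},\qquad\frac{B(C_0\tau)}\lambda+\frac\lambda{\beta_{\min}}\le C(\log p)^{-\theta/2}.$$
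Because $\kappa L<1$, the constant $C_0$ does not depend on $k$. For large $p$, conditions (3) and (4) hold when, respectively,
$$k-2\ge\frac{\log s+C}{\theta\log\log p-C}\qquad\text{and}\qquad0\le k-2\le\frac{\log s-C}{\theta\log\log p+C}.$$
This proves the first statement. For a general penalty, use Proposition 1(a) in (4). Theorem 2 allows arbitrarily strong signals, which gives the last statement. ∎

Corollary 3(a) is Corollary 1(a) with $k=3$ and $\theta=1$. If $\lambda\le c\tau\sqrt s$, Corollary 3(b) follows from Corollary 1(b). Otherwise $\sqrt s\,\lambda\ge cb^\star$, so it suffices to produce a failure with all signals equal to $b=c\sqrt s\,\lambda$. For this we use the familiar shrinkage bias of the LASSO, discussed by T. Zhang (2013).

Take $\eta$ as in Section 4.3, and put
$$K_2=(a+2)/\alpha,\qquad q_1=\lceil K_2^2/\eta^2\rceil,\qquad K_1=b/\lambda-1+K_2/q_1-\alpha/2.$$
Split $\mathcal A$ into $\mathcal A_0$ and $\mathcal A_1$ with $|\mathcal A_1|=q_1$, and add one inactive variable $o$. Let $\Omega$ be symmetric with unit diagonal. Its entries are $K_1/|\mathcal A_0|$ between $\mathcal A_0$ and $\mathcal A_1$, are $-K_2/q_1$ between $\mathcal A_1$ and $o$, and are zero elsewhere off the diagonal.

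For small $c$ and large $s$ we have $\|\Omega-I\|\le2\eta$, $0\le K_1q_1/|\mathcal A_0|\le1$ and $b\ge(a+3)\lambda$. Choose a design with $\Sigma=\Omega^{-1}$, and complete it to a member of $\mathcal X$ as in Section 3.

On this block, a vector and its score are related by $\beta=\beta^\star+\zeta-\Omega z$, where $\zeta=\Omega g$ has $N(0,\tau^2)$ entries. With high probability, $\|\zeta\|_{\max}\le\alpha\lambda/4$.

At step 1, the choice $z=\lambda\mathbf 1$ gives values above $a\lambda$ on $\mathcal A_0\cup\{o\}$, and values $\alpha\lambda/2+\zeta_j\in(0,\alpha\lambda)$ on $\mathcal A_1$. So it satisfies (7).

The weights at step 2 therefore lie in $[\alpha\lambda,\lambda]$ on $\mathcal A_1$ and vanish elsewhere. The choice $z=w$ gives positive values on $\mathcal A_1$, so it satisfies (7). It yields $\hat\beta_o^{(2)}\ge\zeta_o+K_2\alpha\lambda>a\lambda$.

Thus $o$ is unpenalized at step 3, and the score of $\hat\beta^{(3)}$ at $o$ is zero. The score of the oracle estimator at $o$ is a nondegenerate Gaussian variable. Hence the two estimators differ, apart from an event of probability zero. ∎

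### 4.6. Proof of Proposition 2

The vectors $\varepsilon+\omega$ and $\varepsilon-\omega$ are independent $N(0,2\sigma^2I_n)$ vectors. By Step 1 of Section 4.2, $\|h^{(1)}\|\le2\kappa\lambda\sqrt s$ with high probability. The weights at step 2 are then admissible, and they vanish on $\mathcal A$ because $\beta_{\min}\ge C\sqrt s\,\lambda$.

Condition on $\varepsilon+\omega$. As in Step 2 of Section 4.2, each coordinate of $h^{(2)}$ is an odd $\sqrt{\kappa/n}$-Lipschitz function of $\varepsilon-\omega$ on $\mathcal G$. Gaussian concentration gives $\|h^{(2)}\|_{\max}\le\alpha\lambda$ with high probability. The statement containing (9) completes the proof. ∎
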